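# Tail-Optimal Randomized Assignment of Jobs to Heterogeneous Shared Servers with General Job Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ parallel servers of finitely many speeds, fed at a fixed subcritical load by a Poisson stream of jobs with i.i.d. sizes of finite mean. Each job probes $d\ge2$ servers, drawn non-adaptively, and joins one of them. We determine how small the largest number of jobs per unit of speed can be made.

Except at finitely many arrival rates, the optimum over all sampling distributions, online selection rules and service disciplines is $\log\log N/\chi$ to leading order. Here $\chi$ is a maximal growth rate of products of $d$ explicit matrices. It involves only two speeds: the highest one, and the lowest one needed for stability. For two probes, $\chi$ is the growth rate along a Sturmian word. The optimum is then attained up to an additive constant by processor sharing with a rule of Mukhopadhyay, Karthik and Mazumdar, applied to two suitable groups of servers. With two server types and any fixed numbers of probes per type, their rule is again optimal up to an additive constant. The constants depend on the load, but not on the job size distribution.

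## 1. Introduction

A dispatcher must place each arriving job on one of $N$ servers and can afford to probe only $d$ of them. Under processor sharing (PS), a server of speed $c$ that holds $q$ jobs serves each at rate $c/q$. Thus $q/c$ is the instantaneous slowdown of these jobs. We ask how light the tail of this slowdown can be made when the speeds differ, and by which scheme.

### 1.1. Motivation

Mukhopadhyay, Karthik and Mazumdar [1] proposed probing $d_j$ servers of each type $j$. Their Scheme 1 selects the probed server with the smallest $q$, and their Scheme 2 the one with the smallest $q/c$. For exponential job sizes, they showed that the mean field equilibrium has doubly exponential tails. Their simulations favour Scheme 2 and suggest that the job size distribution matters little.

Three questions remain. Can another selection rule do better, perhaps one that knows the arrival rate and the job sizes? Is sampling by type the best use of the probes? Do the answers hold for non-exponential job sizes? We study these questions for the tail of the slowdown.

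### 1.2. Related literature

For identical servers and exponential sizes, joining the shortest of $d$ random queues gives doubly exponential tails [2, 3]. The longest queue is $\log\log N/\log d+O(1)$ [4], as in the balls-and-bins model [5]. Vöcking [6] showed that splitting the bins into groups and breaking ties asymmetrically improves the coefficient, and that no sampling distribution improves it further. For two probes his denominator is $2\log\frac{1+\sqrt5}2$. A mean field treatment is in [7].

Unequal bins were studied in [8, 9], where bounds of order $\log\log N$ are obtained for particular rules. For heterogeneous queues, [10] optimizes numerically over families of probing and assignment rules, and [11] studies throughput and heavy-traffic optimality. These works do not identify the optimal tail when speeds differ.

For general job sizes, Bramson [12] proved stability and uniform bounds for shortest-queue networks. Bramson, Lu and Prabhakar [13] derived doubly exponential tails for PS from an asymptotic independence hypothesis, which they proved for small arrival rates [14]. See also [15] for the PS mean field and [16] for hyperexponential sizes of order two. Under first come first served service, the same hypothesis can give power law tails [17].

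Balanced (Sturmian) words solve several optimization problems, beginning with Hajek's splitting problem [18]. Their extremality for products of triangular $2\times2$ matrices was discovered in [19, 20] and developed in [21, 22]. In particular, the extremal property used in Section 5 is known for the two-probe matrices. We give a short proof of the form we need. Our contribution on this point is to show that it governs load balancing.

### 1.3. Main results

Let $C_M$ be the highest speed, and $C_*$ the lowest speed that must be used to carry the load. Theorem 4.1 and Corollary 4.1 give the following results. The first two exclude the finitely many arrival rates at which $C_*$ changes.

- With $d$ non-adaptive probes, every online policy has a server with $q/c\ge\log\log N/\chi-O(1)$ with high probability, where $\chi=\chi(C_*,C_M,\dots,C_M)$ is defined in (2.1). Priority rules with PS come arbitrarily close to the coefficient $1/\chi$.
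- With two probes, Scheme 2 on two suitable groups meets this bound up to $O(1)$, for any number of types. If $C_M/C_*$ is an integer $r$, then
$$\chi=C_*\log\frac{r+2+\sqrt{r^2+4r}}2 .$$
The case $r=1$ gives Vöcking's constant.
- With two types and the sampling of [1], for any $d_1,d_2\ge 1$, Scheme 2 is optimal up to $O(1)$ among all online policies.

The bounds cover the whole tail up to the level of the maximum. They hold for every job size distribution with finite mean, with the same constants. This rests on a distribution-free estimate for finite systems (Theorem 3.1), which needs no independence hypothesis. We do not claim optimality for the mean sojourn time.

### 1.4. Organization

Section 2 gives the model, and Section 3 the distribution-free estimate. Section 4 states the main theorem and proves its first two parts. Section 5 completes the proof by solving the case of two groups. Section 6 gives numerical values, and Section 7 concludes. Two longer proofs are in the appendices.

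## 2. Model and notations

There are $\gamma_jN$ servers of type $j$ and speed $C_j$, where $0<C_1<\dots<C_M$, $\gamma_j>0$ and $\sum_j\gamma_j=1$. Jobs arrive as a Poisson process of rate $N\lambda$. Their sizes are i.i.d. with a law $G$ on $(0,\infty)$ of mean one, and $\bar G(s)=G((s,\infty))$. We assume $0<\lambda<\sum_j\gamma_jC_j$. The system is empty at time $0$.

Server $i$ has speed $c_i$ and holds $q_i(t)$ jobs at time $t$. Define
$$R_N(t)=\max_i\frac{q_i(t)}{c_i},\qquad H_N(x,t)=\frac1N\sum_iq_i(t)\,1\{q_i(t)\ge xc_i\}.$$
Under PS, $NH_N(x,t)$ is the number of jobs being served at rate at most $1/x$.

### 2.1. Policies

Each job draws a list of $d$ servers from a fixed *sampling distribution*, independently of its size and of everything else. On arrival it is assigned irrevocably to a server on its list.

The choice may use $\lambda$, $G$, the entire past, the sizes of all jobs so far including the present one, and independent randomization. It may not use future arrivals. Each server may divide its capacity among its jobs in any way. We consider two settings.

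**Setting A (free sampling).** An integer $d\ge2$ is given, with $\gamma_MN\ge d$. The policy may choose any sampling distribution on $\{1,\dots,N\}^d$. We assume that $\lambda\ne\sum_{j\ge l}\gamma_jC_j$ for every $l$. Let $C_*$ be the largest speed such that $\sum_{j:C_j\ge C_*}\gamma_jC_j>\lambda$. Put
$$m=d,\qquad d_1=\dots=d_m=1,\qquad w=(C_*,C_M,\dots,C_M).$$

**Setting B (sampling by type).** Here $M\ge2$, and the list consists of $d_j\ge1$ independent uniform draws from each type $j$. This is the sampling in the generator of [1]. Put $m=M$, $d=\sum_jd_j$ and $w=(C_1,\dots,C_M)$.

### 2.2. Priority schemes

We form $m$ groups of servers. In Setting B the groups are the types. In Setting A we split type $M$ as evenly as possible into $d$ groups, and add to the first group all servers with speeds in $[C_*,C_M)$. Slower servers are left unused. In both settings, every server in group $g$ has speed at least $w_g$.

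Let $v_1v_2\cdots$ be an infinite word on $\{1,\dots,m\}$, and let $\kappa_g(n)$ count the letters $g$ among its first $n$ letters. We require that $\sup_n|\kappa_g(n)-f_gn|<\infty$ for some $f_1,\dots,f_m>0$. The *rank* $r_i$ of a server $i$ in group $g$ is the position of the $(q_i+1)$th letter $g$ in the word.

The *priority scheme* of the word draws $d_g$ servers independently from each group $g$, with probabilities proportional to their speeds. The job joins a drawn server of smallest rank, with ties broken uniformly. Service is PS.

*Scheme 2* selects a drawn server that minimizes $q_i/w_g$, preferring the larger $g$ in a tie. It is a priority scheme: list the pairs $(g,k)$, $k\ge0$, in increasing order of $k/w_g$ with this tie rule, and read off the first coordinates. In Setting B this is Scheme 2 of [1]. Scheme 1 of [1] is the priority scheme with period $M,M-1,\dots,1$.

### 2.3. Notations

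Let $A_g$ be the $m\times m$ identity matrix with row $g$ replaced by $(d_1,\dots,d_m)$. For a finite word $v=v_1\cdots v_n$, put $A_v=A_{v_n}\cdots A_{v_1}$, and let $\kappa(v)$ be its vector of letter counts. The norm $\|A\|$ of a nonnegative matrix is the sum of its entries. Inequalities between vectors or matrices are entrywise. Define
$$\Psi(k)=\max_{\kappa(v)\le k}\log\|A_v\|,\qquad \chi(w)=\lim_{x\to\infty}\frac{\Psi(xw)}x. \tag{2.1}$$
Lemma 4.1 shows that the limit exists and is positive.

The letter $K$ denotes a positive constant that may change from line to line. It may depend on the speeds, the proportions, $\lambda$, the $d_g$, and the word of a priority scheme under study. It never depends on $N$, $G$, $t$, $x$ or a competing policy. In all proofs we rescale time so that $C_M=1$.

## 3. Stability analysis

Fix a priority scheme. For a server $i$ in group $g$ and an integer $z\ge0$,
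$$r_i>z\iff q_i\ge\kappa_g(z). \tag{3.1}$$
In particular, $r_i\le z$ implies $q_i<z$. Call a job *$z$-high* if its server had rank greater than $z$ just before the job joined. Then
$$\text{at most }\kappa_g(z)\text{ of the jobs at server }i\text{ are not }z\text{-high}, \tag{3.2}$$
because the youngest of these jobs found all the others there.

Let $x_g(z)$ be the fraction of the capacity of group $g$ that belongs to servers of rank greater than $z$. Put $X_z=N^{-1}\sum_ic_i1\{r_i>z\}\le1$, and let $\Lambda_i$ be the arrival intensity at server $i$. There are constants $b\ge1$ and $\rho<1$ such that
$$\Lambda_i\le b,\qquad \Lambda_i1\{r_i>z\}\le bX_z, \tag{3.3}$$
$$\sum_i\Lambda_i1\{r_i>z\}=N\lambda\prod_gx_g(z)^{d_g}\le N\rho X_z. \tag{3.4}$$

To see this, note that a job is $z$-high exactly when all its draws have rank greater than $z$. Each group has capacity at least $\Gamma N$ for some constant $\Gamma\in(0,1)$. So server $i$ is drawn at rate at most $\lambda d/\Gamma$, and a draw from another group has rank greater than $z$ with probability at most $X_z/\Gamma$. This gives (3.3). In (3.4), the product is at most $\min_gx_g(z)$, hence at most the capacity-weighted average of the $x_g(z)$. We may therefore take $\rho$ to be $N\lambda$ divided by the total capacity of the groups.

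Let $\sigma_i(t)$ be the maximum of $q_i(t)$ and of the ratios (time since arrival)/(size) over the jobs at server $i$ at time $t$.

**Theorem 3.1.** *For every priority scheme there is a constant $K$ such that, for all $N$, $G$, $t$, all $y\ge K$ and every set $B$ of servers,*
$$\mathbb P\big(\sigma_i(t)>y\text{ for all }i\in B\big)\le e^{-y|B|/K}.$$

The proof is in Appendix A. It looks backward from $t$ over dyadic time scales, and shows that each doubling of the typical queue length uses up a fixed share of $\int_0^\infty\bar G=1$.

**Remark 3.1.** The theorem implies stability. Fix $N$ and choose $y$ so that all $\sigma_i(t)\le y$ with probability at least $1/2$. On this event, every job present has size at least $1/y$ times its time since arrival. The total size of all such arrivals is stochastically bounded by a finite compound Poisson variable that does not depend on $t$.

Hence, with probability bounded away from zero, the system is empty a fixed time after $t$. Its regeneration cycles therefore have finite mean. They also have a density, so the state converges in law. The upper bounds in this paper pass to this stationary law. By Little's law, the mean sojourn time is bounded uniformly in $N$ and $G$.

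## 4. Tail analysis

**Theorem 4.1.** *Consider Setting A or Setting B, and let $\chi=\chi(w)$.*

*(i) There is a constant $K$ such that, for every $G$, every policy, and all $N$ and $x>0$ with $Ke^{\chi x}\le\log N$,*
$$\liminf_{t\to\infty}\mathbb P\Big(H_N(x,t)\ge\exp(-Ke^{\chi x})\Big)\ge1-\frac KN .$$

*(ii) For every $\chi'\in(0,\chi)$ there are a priority scheme and a constant $K$ such that, for all $G$, $N$, $t$ and $x>0$,*
$$\mathbb E H_N(x,t)\le K\exp\big(-e^{\chi'x}/K\big)+KN^{-2}. \tag{4.1}$$

*(iii) If $m=2$, Scheme 2 satisfies (4.1) with $\chi'=\chi$.*

**Corollary 4.1.** *Each of the following holds with probability at least $1-K/N$, uniformly in $G$.*

1. *Under every policy, for all sufficiently large $t$, $R_N(t)\ge\log\log N/\chi-K$.*
2. *Under the scheme in (ii), at any given $t$, $R_N(t)\le\log\log N/\chi'+K$.*
3. *If $m=2$, under Scheme 2 and at any given $t$, $R_N(t)\le\log\log N/\chi+K$.*

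*Proof.* For $x>0$, the events $R_N(t)\ge x$, $H_N(x,t)>0$ and $H_N(x,t)\ge1/N$ coincide. Apply (i) with $Ke^{\chi x}=\log N$. Apply Markov's inequality to (4.1) with $e^{\chi'x}=2K\log N$. ∎

We first record the properties of $\chi$.

**Lemma 4.1.** *The limit (2.1) exists on $(0,\infty)^m$, and $\chi$ is homogeneous of degree one and concave. For each $w$ there is $\pi\in(0,\infty)^m$ with $\pi\cdot w=\chi(w)$ and*
$$\|A_v\|\le Ke^{\pi\cdot\kappa(v)}\quad\text{for every word }v. \tag{4.2}$$

*Proof.* All entries of $A_m\cdots A_1$ are at least one. Inserting $12\cdots m$ between two words therefore gives a word whose norm is at least the product of their norms. With $\mathbf 1$ the vector of ones, this yields
$$\Psi(k+k'+\mathbf 1)\ge\Psi(k)+\Psi(k').$$
Hence $\liminf_x\Psi(xw)/x\ge\Psi(yw)/(y+1/\min_gw_g)$ for every $y$, and the limit exists. It is finite because $\|A_v\|\le md^{|v|}$. Homogeneity is clear. The displayed inequality also shows that $\chi$ is superadditive, hence concave, and that $\Psi(k)\le\chi(k+\mathbf 1)$.

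Let $\pi$ be a supergradient of $\chi$ at $w$. By homogeneity, $\chi(k)\le\pi\cdot k$, with equality at $k=w$. This proves (4.2). Finally, $\|A_g^n\|\ge n$ for all $n$, so (4.2) forces $\pi_g>0$. ∎

### 4.1. Upper bounds for priority schemes

**Proposition 4.1.** *For the priority scheme of a word $v$, and all $G$, $N$, $t$ and $n$,*
$$\frac1N\sum_i\mathbb E\big[q_i(t)1\{r_i(t)>n\}\big]\le K\exp\big(-\|A_{v_1\cdots v_n}\|/K\big)+KN^{-2}.$$

The proof is in Appendix B.

*Proof of Theorem 4.1(ii).* Choose $y$ such that $\Psi(yw)\ge\chi'y'$, where $y'=y+1/\min_gw_g$. Take a word attaining $\Psi(yw)$, append $12\cdots m$, and repeat the result periodically.

Let $n$ be the length of the first $J=\lfloor x/y'\rfloor$ periods. They contain at most $J(yw_g+1)\le xw_g$ letters $g$. By (3.1), $q_i\ge xc_i$ implies $r_i>n$. Their matrix product has norm at least $e^{J\Psi(yw)}\ge e^{\chi'x}/K$. Now apply Proposition 4.1. ∎

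### 4.2. A lower bound for all policies

We use phases of decreasing length, as in the lower bounds of [5, 6]. Here the policy's decisions in successive phases spell a word, and (4.2) limits what any word can achieve.

*Proof of Theorem 4.1(i).*

**Step 1: bins.** We define marked jobs and $m$ classes of bins. In Setting B every job is marked, and the bins of class $g$ are the servers of type $g$.

In Setting A, mark a job if its list contains a server of speed at most $C_*$, and reorder the list so that such a server comes first. Put
$$c=\tfrac12\Big(\lambda-\sum_{j:C_j>C_*}\gamma_jC_j\Big)>0.$$
Suppose marked jobs arrive at rate less than $cN$. Then the unmarked jobs overload the servers faster than $C_*$. So do the unmarked jobs of size at most $s$, if $s$ is large. The number of jobs present then tends to infinity almost surely, and so does $H_N(x,t)$. We may therefore assume that marked jobs arrive at rate at least $cN$.

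If server $i$ appears in position $g$ of a marked list at rate $\nu_{g,i}$, create $\lceil\nu_{g,i}\rceil$ copies of it. These copies are the bins of class $g$, and there are at most $(1+\lambda)N\le2N$ of them. Replace each entry of a marked list by an independently and uniformly chosen copy. A marked job that joins a server is placed in the first copy of that server on its list.

In Setting B, put $c=\lambda$. In both settings, each bin appears in lists at rate at most a constant $b\ge1$. Also, a bin of class $g$ belongs to a server of speed at most $w_g$.

**Step 2: phases.** Define $u_n$ by $\int_0^{u_n}\bar G=2^{-n-1}$, and fix $t\ge u_0$. Call a job *lasting* if its size exceeds the time from its arrival to $t$. Since speeds are at most one, a lasting job is present at time $t$ under every service discipline.

Phase $n\ge0$ is the interval $(t-u_n,t-u_{n+1}]$. If the lists in some family arrive at rate $\nu$, the number of lasting jobs with such lists in phase $n$ is Poisson with mean $2^{-n-2}\nu$.

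At the start of phase $n$ we will have a word $v$ of length $n$, a vector $y\ge0$, and sets $B_g$ of bins of class $g$, with three properties:

- Every bin in $B_g$ holds at least $\kappa_g(v)$ lasting jobs.
- $|B_g|\le2Ne^{-y_g}$. In Setting B, also $|B_g|\ge\gamma_gNe^{-y_g}$.
- Marked lists contained in $\bigcup_gB_g$ arrive at rate at least
$$\nu_n=c(4m)^{-n}N\exp\Big(-\sum_gd_gy_g\Big).$$

These hold for $n=0$ with $y=0$ and all the bins.

**Step 3: one phase.** In Setting A we first prune the sets. Repeatedly delete from any $B_g$ a bin whose rate, among lists contained in the current sets, is below $\nu_ne^{y_g}/(4mN)$. By the bound on $|B_g|$, the total rate lost is at most $\nu_n/2$. In Setting B we delete nothing.

Call a remaining bin *promoted* once it receives a lasting job in phase $n$. While fewer than $\nu_n/(4b)$ bins are promoted, lists made up of remaining unpromoted bins arrive at rate at least $\nu_n/4$. Every lasting job with such a list promotes a new bin, whatever the policy decides.

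Given the past, the number of promoted bins thus stochastically dominates the minimum of $\nu_n/(4b)$ and a Poisson variable of mean $2^{-n-4}\nu_n$. By the Chernoff bound, except with probability $\exp(-2^{-n-7}\nu_n)$, some class $g$ has at least
$$Ne^{-y'}:=2^{-n-5}\nu_n/(bm)$$
promoted bins. Step 4 shows that $Ne^{-y'}\ge\sqrt N$.

Replace $B_g$ by $\lceil Ne^{-y'}\rceil$ of its promoted bins, replace $y_g$ by $y'$, and append $g$ to $v$. The first two properties persist. In Setting B the third follows from the lower bounds on the $|B_g|$. In Setting A, pruning ensures that the new rate is at least
$$Ne^{-y'}\,\frac{\nu_ne^{y_g}}{4mN}=\nu_{n+1},$$
where $y_g$ is the old value.

**Step 4: the recursion.** We have $0\le y'\le\sum_ld_ly_l+K(n+1)$. So a phase multiplies $y$ by $A_g$ and adds at most $K(n+1)$ to one coordinate. By (4.2), after $n$ phases,
$$\sum_gy_g\le K\sum_{j=1}^nj\,\|A_{v_{j+1}\cdots v_n}\|\le Ke^{\pi\cdot\kappa(v)}\sum_{j\ge1}je^{-j\min_g\pi_g}\le Ke^{\pi\cdot\kappa(v)}.$$

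Stop as soon as $\kappa_g(v)\ge xw_g$ for some $g$. Up to and including that phase, $\kappa(v)\le xw+\mathbf 1$, whichever letters occur. Hence every $y'$ is at most $K_1e^{\chi x}$ for a constant $K_1$.

If $2K_1e^{\chi x}\le\log N$, then $Ne^{-y'}\ge\sqrt N$, and each phase fails with probability at most $e^{-\sqrt N/4}$. There are $O(\log N)$ phases. If none fails, at least $N\exp(-K_1e^{\chi x})$ bins of some class $g$ each hold at least $xw_g$ lasting jobs. Their servers have speed at most $w_g$, so all these jobs are counted in $H_N(x,t)$. ∎

## 5. Computation of the optimal exponent

In this section $m=2$. We show that the word of Scheme 2 maximizes the norm, up to a constant factor, at every length.

Fix integers $0\le k\le n$ with $n\ge1$. A *path* is a function $h:\mathbb Z\to\mathbb Z$ with increments in $\{0,1\}$ and $h(t+n)=h(t)+k$. It encodes the cyclic word with letters $v_t=1+h(t)-h(t-1)$. Put $W(h)=\operatorname{tr}A_{v_1\cdots v_n}$. This is unchanged if we shift $t$ or add an integer to $h$.

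The paths $\lfloor kt/n+\theta\rfloor$, $\theta\in\mathbb R$, are called *mechanical*. They are obtained from one another by these two operations, so they share the same value of $W$.

We use the four functions theorem [23]. It states that if nonnegative functions on a finite distributive lattice satisfy $F_1(a)F_2(a')\le F_3(a\vee a')F_4(a\wedge a')$ for all $a,a'$, then $\sum F_1\sum F_2\le\sum F_3\sum F_4$.

**Lemma 5.1.** *Mechanical paths maximize $W$.*

*Proof.* We first show that, with pointwise maxima and minima,
$$W(h)W(h')\le W(h\vee h')W(h\wedge h'). \tag{5.1}$$
Conjugation by $\operatorname{diag}(d_1,d_2)$ turns $A_1$ and $A_2$ into
$$\begin{pmatrix}d_1&d_1\\0&1\end{pmatrix},\qquad\begin{pmatrix}1&0\\d_2&d_2\end{pmatrix}.$$
Index rows and columns by $\{0,1\}$. Expand the trace as a sum over $n$-periodic sequences $\epsilon_t\in\{0,1\}$, where the $t$th factor contributes its $(\epsilon_t,\epsilon_{t-1})$ entry.

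Put $e_t=h(t)-h(t-1)$ and $\ell(t)=h(t)-\epsilon_t$. The two zero entries correspond exactly to increments $-1$ and $2$ of $\ell$. Hence $W(h)=\sum_\ell F(h,\ell)$, where $\ell$ ranges over paths and
$$F(h,\ell)=1\{h-1\le\ell\le h\}\prod_{t=1}^nd_1^{(1-e_t)(1-\epsilon_t)}d_2^{\,e_t\epsilon_t}.$$
(For $d_1=d_2=1$ this is the familiar count of lattice paths in a strip.)

The support of $F$ is closed under $\vee$ and $\wedge$. On this support, $2e_t\epsilon_t=e_t+\epsilon_t-(\ell(t)-h(t-1))^2$. So $\log F$ is an affine function of $(h,\ell)$ minus
$$\tfrac12\log(d_1d_2)\sum_{t=1}^n\big(\ell(t)-h(t-1)\big)^2.$$
Since $(a,a')\mapsto-(a-a')^2$ is supermodular,
$$F(h,\ell)F(h',\ell')\le F(h\vee h',\ell\vee\ell')\,F(h\wedge h',\ell\wedge\ell').$$
The four functions theorem now gives (5.1).

We next average over shifts, in the spirit of [18]. Given $h$, the paths $h_s(t)=h(t+s)-h(s)$, $0\le s<n$, satisfy
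$$\sum_sh_s(t)=kt\ \text{ for all }t,\qquad\prod_sW(h_s)\ge W(h)^n. \tag{5.2}$$
Among all families of $n$ paths satisfying (5.2), choose one minimizing $\sum_s\sum_{t=1}^nh_s(t)^2$.

Suppose $h_r(t)\ge h_s(t)+2$ for some $r,s,t$. Replace this pair by $(h_r-1)\vee h_s$ and $((h_r-1)\wedge h_s)+1$. By (5.1), this preserves (5.2). Where $h_r\le h_s+1$, the two values are merely exchanged. Elsewhere they move strictly closer and keep their sum. This contradicts minimality, so the paths of the family differ by at most one at each $t$.

Finally, sort the family by repeatedly replacing pairs with their minimum and maximum. This also preserves (5.2), and gives $h_0\le\dots\le h_{n-1}\le h_0+1$. The first condition in (5.2) then forces $h_s(t)=\lfloor(kt+s)/n\rfloor$. These paths are mechanical, and the second condition proves the lemma. ∎

**Lemma 5.2.** *If $u$ is a prefix of the word of Scheme 2 and $\kappa(v)\le\kappa(u)$, then $\|A_v\|\le K\|A_u\|$.*

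*Proof.* Since $A_g\ge I$, we may append letters to $v$ and assume $\kappa(v)=\kappa(u)$. Put $f=w_2/(w_1+w_2)$. In the ordering that defines Scheme 2, the pair $(2,l)$ is preceded by $l+\lceil lw_1/w_2\rceil=\lceil l/f\rceil$ pairs. Hence
$$\kappa_2(t)=\lfloor f(t-1)\rfloor+1.$$
If $f$ is irrational, replace it by a rational number so close that the prefix $u$ is unchanged. There is a constant $n_0$, valid for all slopes near $f$, such that any $n_0$ consecutive letters include both $1$ and $2$.

Take enough whole periods to obtain a word $uu'$ with $|u'|\ge2n_0$. This word is mechanical, so Lemma 5.1 gives
$$\operatorname{tr}(A_{u'}A_v)\le\operatorname{tr}(A_{u'}A_u).$$
Write $A_{u'}=PYQ$, where $P$ and $Q$ each come from $n_0$ consecutive letters. The entries of $P$ and $Q$ lie in $[1,K]$. So all entries of $A_{u'}$ lie in $[\|Y\|,K^2\|Y\|]$, and $\|A_v\|\le K^2\|A_u\|$. ∎

*Proof of Theorem 4.1(iii).* Let $u(x)$ be the prefix formed by the pairs $(g,k)$ with $k/w_g<x$. It has $\lceil xw_g\rceil$ letters $g$. For each integer $J\ge 1$, the word $u(Jx)$ splits into $J$ pieces, each with at most $\lceil xw_g\rceil$ letters $g$. Lemma 5.2 and submultiplicativity of the norm give
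$$e^{\Psi(Jxw)}\le K\|A_{u(Jx)}\|\le K\big(K\|A_{u(x)}\|\big)^J.$$
Take $J$th roots and let $J\to\infty$. Together with (4.2), this yields
$$e^{\chi x}/K\le\|A_{u(x)}\|\le Ke^{\chi x}. \tag{5.3}$$
By (3.1), $q_i\ge xc_i$ implies $r_i>|u(x)|$. Proposition 4.1 completes the proof. ∎

**Remark 5.1.** By (5.3), $x^{-1}\log\|A_{u(x)}\|$ approximates $\chi$ with error $O(1/x)$. If $w_1$ and $w_2$ are integers, $\chi(w)$ is the logarithm of the spectral radius of $A_{u(1)}$. For $d_1=d_2=1$ and $w=(1,r)$, this matrix has trace $r+2$ and determinant one. This gives the formula in Section 1.3.

## 6. Numerical results

The table gives the optimal two-probe exponent, computed from Remark 5.1.

| $C_M/C_*$ | Period of the word | Trace | $\chi/C_*$ |
|---|---|---|---|
| 1 | 21 | 3 | 0.962 |
| 3/2 | 21212 | 10 | 1.146 |
| 2 | 212 | 4 | 1.317 |
| 4 | 21222 | 6 | 1.763 |
| 9 | 2122222222 | 11 | 2.390 |

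The hybrid scheme used as a benchmark in [1] first picks a type and then probes two servers of that type. For exponential sizes, [4] shows that every type it uses has a queue of length about $\log\log N/\log2$. At speed ratio 9, its worst slowdown is therefore asymptotically at least 3.4 times the optimum. This factor grows without bound with the speed ratio.

The simulations in [1] use $C_1=1/5$, $C_2=9/5$ and $d_1=d_2=2$. One period has trace 2558 and determinant 1024, so $\chi\approx1.569$. The recursion used there to prove doubly exponential decay has base 4 per job, which corresponds to the exponent $0.277$.

Lemma 5.2 does not extend to three groups. For $w=(1,2,4)$ and $d_g=1$, Scheme 2 has period $3213323$, with spectral radius about $38.6$. The rearrangement $3231323$ has spectral radius about $42.6$.

## 7. Conclusion

With non-adaptive probes, the best achievable tail of the slowdown is determined by a constrained maximization of matrix products. For two groups, the maximum is attained by the word that Scheme 2 generates. Knowledge of job sizes, access to the full state and other service disciplines then improve the worst slowdown by at most a constant.

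For three or more groups, we obtain the optimal exponent only as a variational formula, and attain it only to leading order. Our constants deteriorate quickly as the load approaches one, so the results give no useful heavy-traffic estimate. We prove that the optimal exponent does not depend on the job size distribution, and make no claim that the stationary law itself is insensitive.

## Appendix A. Proof of Theorem 3.1

Fix the observation time $t_0$. The *lag* of a time $t$ is $u=t_0-t$, and the lag of a job is that of its arrival. Integrals over $u$ refer to the state at lag $u$. Before time $0$, the system is empty and $\Lambda_i=0$. A job of lag $u$ and size $S$ is *$h$-long* if $hS>u$, and *$h$-short* otherwise.

By the condition on the word, there are $c_0\in(0,1]$ and an integer $z_*\ge1$ such that $c_i\ge c_0$ and
$$\kappa_g(z)\ge c_0z,\qquad\kappa_g(2Lz)\ge L\kappa_g(z)\qquad\text{for all integers }z\ge z_*,\ L\ge1.$$
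Choose the following constants in order:

- an integer $\alpha>64/c_0$, and $\delta=c_0/(8b\alpha)$;
- a power of two $L\ge4$ with $\rho':=\rho/(1-2/L)<1$, and an integer $J$ with $3\rho'^J\le\delta/2$;
- an integer $\beta\ge\alpha$ with $256/\beta\le(1-\rho')\delta/4$;
- $\eta>0$ with $30\eta\le(1-\rho')\delta/4$ and $4b\eta\beta\le c_0(2L)^{-J}$.

None of these depends on $G$ or $N$. Note that $\eta\alpha\le c_0/4$.

**Lemma A.1.** *There are random variables $\xi_i$ such that, for $x\ge K$ and every set $B$,*
$$\mathbb P(\xi_i>x\text{ for all }i\in B)\le e^{-x|B|/K}, \tag{A.1}$$
*and with the following property. For all integers $h>\xi_i$ and $0\le z\le h$, and every interval $I$ of lags, the $z$-high jobs that joined $i$ with lag in $I$ satisfy*
$$\text{number of }h\text{-long jobs}\le\int_I\Lambda_i1\{r_i>z\}\,\bar G(u/h)\,du+\eta h, \tag{A.2}$$
$$\text{total size of }h\text{-short jobs}\le\int_I\Lambda_i1\{r_i>z\}\,du+\eta\sup I. \tag{A.3}$$

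*Proof.* Let $\phi_1=1\{hS>u\}$ and $\phi_2=(hS/u)1\{hS\le u\}$. Both take values in $[0,1]$ and satisfy $\int_0^\infty\mathbb E\phi^2\,du=h$. Sum either function over the $z$-high jobs joining $i$, in forward time up to $t_0$, and subtract the compensator. The result is a martingale with jumps at most one and predictable variation at most $bh$.

For each $h\ge1$ there are $2(h+1)$ such martingales. Let $\xi_i$ be the supremum of the $h$ for which one of them exceeds $\eta h/2$ in absolute value, with $\xi_i=0$ if there is none.

For $h>\xi_i$, all these martingales have oscillation at most $\eta h$. For $\phi_1$, this gives (A.2). For $\phi_2$, integrate the monotone function $u/h$ against the martingale over $I$. Integration by parts bounds the result by $\eta\sup I$, which gives (A.3).

Now choose one martingale, with parameter $h_i$, and one sign for each $i\in B$. Stop each signed martingale when it exceeds $\eta h_i/2$. Martingales of different servers have no common jumps. So their sum has jumps at most one and predictable variation at most $b\sum_ih_i$.

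Apply the exponential supermartingale with parameter $\eta/(4b)$, using $e^a-1-a\le a^2$ for $|a|\le1$. The probability that all the thresholds are crossed is at most $\exp(-\eta^2\sum_ih_i/(16b))$. Summing over the choices bounds the left side of (A.1) by
$$\Big(\sum_{h>x}4(h+1)e^{-\eta^2h/(16b)}\Big)^{|B|}.\qquad∎$$

The next two lemmas are pathwise. For $p\in\mathbb Z$, *block $p$* is the interval of lags $I_p=(2^p,2^{p+1}]$. It is *$Z$-calm* if $\int_{I_p}X_Z\,du\le\delta2^p$.

**Lemma A.2.** *Let $Z\ge\max(z_*,\xi_i)$ be an integer, and suppose that all blocks $p\ge p_*$ are $Z$-calm. Then, for each $p\ge p_*$:*

*(a) $r_i\le8Z$ on at least half of $I_p$;*

*(b) a job at $i$ with lag in $I_{p+1}$ that is present throughout $I_p$ is $\alpha Z$-long.*

*Proof.* First, (a) implies (b). Such a job receives service at least $c_02^p/(16Z)$ during $I_p$. So its lag is at most $2^{p+2}\le64ZS/c_0<\alpha ZS$.

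We prove (a) by downward induction on $p$. It holds for blocks before time $0$. Assume it for all blocks beyond $p$. Here "long" and "short" refer to $h=\alpha Z$, and "high" means $Z$-high. Let $g$ be the group of $i$.

By (b), a short job present during $I_p$ has its lag in $I_p\cup I_{p+1}$. By (3.3) and (A.3), the short high jobs with these lags have total size at most
$$(3b\delta+4\eta)2^p\le c_02^p/4.$$
By (3.3) and (A.2), the number of long high jobs with lag greater than $2^p$ is at most
$$b\delta\sum_{p'\ge p}2^{p'}\bar G(2^{p'}/h)+\eta h\le(2b\delta+\eta)h\le c_0Z\le\kappa_g(Z).$$

By (3.2), all but at most $2\kappa_g(Z)$ of the jobs present at any lag in $I_p$ are therefore short and high. When $r_i>8Z$, we have $q_i\ge4\kappa_g(Z)$, so these jobs are served at total rate at least $c_0/2$. This can last for at most $2^p/2$ units of time. ∎

**Lemma A.3.** *Let $x\ge z_*(2L)^J$ be a power of two. If at most $\eta N$ servers have $\xi_i>x$, then every block is $2^{k_*}x$-calm, where $k_*=\lceil32/\eta\rceil$.*

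*Proof.* Call server $i$ *regular* if $\xi_i\le x$. For $k\ge0$, put $Z_k=2^kx$. Let $p_k$ be the largest $p$ such that block $p$ is not $Z_k$-calm, or $-\infty$ if there is none. The sequence $p_k$ is nonincreasing. It is bounded above because blocks before time $0$ are calm.

When $p_k$ is finite, put $\tau_k=2^{p_k}/(\beta Z_k)$, and set $p_{-1}=\tau_{-1}=\infty$. Then $\tau_k\le\tau_{k-1}/2$. Define
$$e_k=15\tau_k\bar G(\tau_k)+\sum_{l=0}^k2^{l-k}\int_{4\tau_l}^{4\tau_{l-1}}\bar G .$$
We have $\tau_k\bar G(\tau_k)\le2\int_{\tau_k/2}^{\tau_k}\bar G$, and these intervals do not overlap. Since $\int_0^\infty\bar G=1$, it follows that $\sum_ke_k\le32$. It therefore suffices to prove that $e_k>\eta$ whenever $p_k$ is finite.

Suppose instead that $e_k\le\eta$. Put $Z=Z_k$, $T=2^{p_k}$ and $z_0=Z(2L)^{-J}$. Unless another parameter is named, "long" and "short" refer to $h=\beta Z$. Let $i$ be a regular server in group $g$.

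**Step 1: there are few long jobs.** Consider the jobs present at $i$ at some lag in $(T,8T]$. By (A.2) with $z=0$, the number of long ones with lag at most $16T$ is at most
$$\beta Z\big(15b\tau_k\bar G(\tau_k)+\eta\big).$$

A job with lag greater than $16T$ has its lag in some $I_{p+1}$ with $2^p\ge8T$, and is present throughout $I_p$. Choose $l\le k$ with $p_l<p\le p_{l-1}$. By Lemma A.2(b), the job is $\beta Z_l$-long. Its lag lies in $(4\cdot2^{p_l},4\cdot2^{p_{l-1}}]$. By (A.2), the number of such jobs for a given $l$ is at most
$$\beta Z_l\Big(b\int_{4\tau_l}^{4\tau_{l-1}}\bar G+\eta\Big).$$

Adding these bounds, the number of long jobs under consideration is at most
$$\beta Z(be_k+3\eta)\le c_0z_0. \tag{A.4}$$
The argument also shows that the short jobs under consideration have lag at most $16T$. Hence each has size at most $16T/(\beta Z)$.

**Step 2: there is a time with little short work.** All blocks beyond $p_k$ are $Z$-calm, so $\int_{2T}^uX_Z\le2\delta u$ for $u\ge2T$. The function $\int_{2T}^uX_Z-4\delta u$ therefore attains its maximum on $[2T,\infty)$ at some $u^*\in[2T,4T]$. Thus
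$$\int_{u^*}^uX_Z\le4\delta(u-u^*)\qquad\text{for all }u\ge u^*. \tag{A.5}$$

Put $t^*=t_0-u^*$ and $t'=\sup\{t\le t^*:r_i(t)\le8Z\}$. By Lemma A.2(a) for the block $(4T,8T]$, the lag of $t'$ is at most $8T$. At time $t'$ the server holds at most $8Z$ jobs. So its unfinished short work is at most $128T/\beta$.

On $(t',t^*]$ we have $r_i>8Z$. By (A.4), short jobs are then served at total rate at least $c_0/2\ge4b\delta$. All arrivals at $i$ in this interval are $Z$-high. By (3.3), (A.3) and (A.5), they bring short work at most $4b\delta(t^*-t')+8\eta T$. So the unfinished short work at time $t^*$ is at most $(128/\beta+8\eta)T$.

**Step 3: work conservation.** Put $F(z)=\int_T^{u^*}X_z\,du\le3T$. Let $z$ be an integer with $z_0\le z\le Z/(2L)$. When $r_i>2Lz$, the server holds at least $L\kappa_g(z)$ jobs. By (3.2) and (A.4), at least a fraction $1-2/L$ of them are short and $z$-high.

By Step 2 and (A.3), the total service available to such jobs between lags $u^*$ and $T$ is at most
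$$\int_T^{u^*}\Lambda_i1\{r_i>z\}\,du+(128/\beta+12\eta)T.$$
Sum over the regular servers and use (3.4). The other servers contribute at most $3\eta T$ to $F(2Lz)$. We obtain
$$(1-2/L)F(2Lz)\le\rho F(z)+(128/\beta+15\eta)T.$$
By the choice of constants, $F(2Lz)\le\rho'F(z)+(1-\rho')\delta T/2$. Iterating $J$ times from $z_0$ gives
$$F(Z)\le3\rho'^JT+\delta T/2\le\delta T.$$
Since $u^*\ge2T$, block $p_k$ is $Z$-calm. This is a contradiction. ∎

*Proof of Theorem 3.1.* Let $x$ be a large power of two, and let $K$ be as in (A.1). By a union bound over sets of servers, the hypothesis of Lemma A.3 fails with probability at most $2^Ne^{-x\eta N/K}$.

When it holds, Lemma A.2 applies with $Z=2^{k_*}x$ to every regular server and every block. Letting $p\to-\infty$ in (a) gives $q_i(t_0)\le8Z$. By (b), every job at $i$ at time $t_0$ is $\alpha Z$-long. Thus $\sigma_i(t_0)\le\alpha Z$, and
$$\mathbb P\big(\sigma_i(t_0)>\alpha2^{k_*}x\text{ for all }i\in B\big)\le2^Ne^{-x\eta N/K}+e^{-x|B|/K}.$$
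For $1\le|B|\le N$ and $x$ above a constant, the right side is at most $e^{-x\eta|B|/(2K)}$. Take $x$ to be the largest power of two with $\alpha2^{k_*}x\le y$. ∎

## Appendix B. Proof of Proposition 4.1

We use a layered induction, as in [5]. Theorem 3.1 controls how long jobs stay. We may assume that $N$ is large, since bounded $N$ is covered by increasing $K$.

**Growth of the exponents.** Put $a(n)=A_{v_1\cdots v_n}\mathbf 1$ and $s_n=\sum_gd_ga_g(n)\ge\|A_{v_1\cdots v_n}\|$. If $g=v_{n+1}$, then $a_g(n+1)=s_n$ and the other coordinates are unchanged. Hence
$$s_{n+1}=s_n+d_g\big(s_n-a_g(n)\big)\le(1+d)s_n.$$
For some $n_0$, every letter occurs among any $n_0$ consecutive letters. Put $\theta=(1+d)^{-n_0}$. Since $m\ge2$, we get
$$\theta s_n\le a_g(n)\le s_n\ \text{ for all }g,\qquad s_{n+1}\ge(1+\theta)s_n. \tag{B.1}$$

**The induction.** For $\varepsilon\in(0,1)$, put $y(\varepsilon)=K\log(e/\varepsilon)$ with $K$ large. Theorem 3.1 and a union bound over sets of $\lceil\varepsilon N\rceil$ servers give
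$$\mathbb P\big(\#\{i:\sigma_i(t)>y(\varepsilon)\}\ge\varepsilon N\big)\le e^{-\varepsilon N}. \tag{B.2}$$

Let $D$ be a large constant, and choose $n_1$ with $\kappa_g(n_1)>y(\Gamma e^{-D})$ for all $g$. Define
$$\mu_{n_1}=D/s_{n_1},\qquad D_n=\mu_ns_n,\qquad\mu_{n+1}=\mu_n\big(1-D_n^{-1/2}\big).$$
For large $D$, (B.1) gives $D_{n+1}\ge(1+\theta/2)D_n$. Hence $\mu_n$ decreases to a positive limit.

Let $E_n(t)$ be the event that $x_g(n)\le e^{-\mu_na_g(n)}$ for all $g$ at time $t$. Put $P_n=\sup_t\mathbb P(E_n(t)^c)$. By (B.2), $P_{n_1}\le\exp(-\Gamma e^{-D}N)$. We claim that, for $n\ge n_1$,
$$P_{n+1}\le2e^{D_n}P_n+2\exp(-Ne^{-D_n}). \tag{B.3}$$

Fix $t$, and put $\varepsilon=e^{-D_n}$ and $y=y(\varepsilon)$. Let $Y$ count the $n$-high jobs whose time since arrival, at time $t$, is at most $y$ times their size. By (3.4), its compensator $\hat Y$ satisfies
$$\hat Y\le N\lambda y\varepsilon+N\lambda\int_0^t1\{E_n(t-u)^c\}\,\bar G(u/y)\,du.$$
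The last term has mean at most $N\lambda yP_n$. So $\hat Y\le2N\lambda y\varepsilon$ except with probability $P_n/\varepsilon$. Since $\mathbb E\exp(Y-(e-1)\hat Y)\le1$, we also have $Y\le2\hat Y+\varepsilon N$ except with probability $e^{-\varepsilon N}$.

Let $g=v_{n+1}$. A server of group $g$ with rank greater than $n+1$ holds at least $\kappa_g(n)+1$ jobs. By (3.2), one of them is $n$-high. Either this job is counted in $Y$, or the server has $\sigma_i(t)>y$. Outside the exceptional events above and that in (B.2),
$$x_g(n+1)\le(2+4\lambda y)\varepsilon/\Gamma\le e^{-D_n+\sqrt{D_n}}=e^{-\mu_{n+1}a_g(n+1)},$$
provided $D$ is large. For the other groups, the required bound follows from $E_n(t)$. This proves (B.3).

Let $n_2$ be the first $n\ge n_1$ with $D_n>\frac12\log N$, so that $n_2=O(\log\log N)$. For $n_1\le n\le n_2$, (B.3) gives
$$P_n\le(4\sqrt N)^{n-n_1}e^{-\sqrt N}\le N^{-5}.$$
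Together with (B.1), this proves
$$\frac1N\sum_i\mathbb P(r_i(t)>n)\le Ke^{-s_n/K}+KN^{-4} \tag{B.4}$$
for $n_1\le n\le n_2$. Increasing $K$ covers $n<n_1$.

**The last levels.** Choose $y=K\log N$ so that $\mathbb P(\sigma_i(t)>y)\le N^{-4}$. Consider the $n_2$-high jobs that join $i$ and whose time since arrival, at time $t$, is at most $y$ times their size.

The expected number of them that arrive while $E_{n_2}$ fails is at most $byN^{-5}$. While $E_{n_2}$ holds, $X_{n_2}\le N^{-\theta/2}$. By (3.3), the number of the others is stochastically dominated by a Poisson variable of mean $byN^{-\theta/2}$. With $l=\lceil9/\theta\rceil$, (3.2) gives
$$\mathbb P\big(q_i(t)\ge\kappa_g(n_2)+l\big)\le N^{-4}+byN^{-5}+(byN^{-\theta/2})^l\le3N^{-4}.$$

This proves (B.4) for $n\ge n_2+ln_0$. For $n_2<n<n_2+ln_0$, it follows from the bound at $n_2$, since $s_n\le Ks_{n_2}$.

Finally, Theorem 3.1 gives $\mathbb Eq_i(t)^2\le K$. The proposition follows from (B.4) and the Cauchy–Schwarz inequality. ∎
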